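\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\pair}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\title{Short Proofs for a Geometric Inverse Source Problem\\ for Stochastic Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give shorter proofs of two theorems of Li, L\"u, Qian and Wang on a stochastic heat equation in a bounded $C^2$ domain, with one unknown interior source support in the drift and another in the diffusion. The first says that the flux process on a nonempty open part of the boundary determines both supports. It assumes that the potential is the sum of a bounded adapted process independent of space and a bounded deterministic function of space. We average the state against random variables known at an earlier time. This turns the recovery of the diffusion source into a uniqueness question for the deterministic heat semigroup, and no controllability argument is needed. The second theorem is the Hadamard formula for the perimeter-regularized misfit at $C^2$ interfaces, for a general bounded adapted potential. We derive it from one cutoff estimate, one Riesz representation and the expansion of a square. In both theorems the multiplicative noise coefficient is bounded, adapted and Lipschitz in space, as in the original work.
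\end{abstract}

\noindent\textbf{Keywords:} inverse source problem, stochastic parabolic equation, uniqueness, shape derivative.

\section{Introduction}

A source in the drift of a stochastic parabolic equation shows up in the mean of the state, where deterministic methods can find it. An It\^o integral has mean zero, so a source in the diffusion seems to call for other tools. Li, L\"u, Qian and Wang \cite{LLQW} recently studied the problem in which both sources are characteristic functions of unknown sets. This paper simplifies the proofs of their uniqueness theorem and their shape derivative formula, with the hypotheses and conclusions unchanged.

Fix $T>0$, a bounded connected open set $G\subset\mathbb R^n$ ($n\ge2$) with $C^2$ boundary and outer normal $\nu$, a nonempty relatively open set $\Gamma\subset\partial G$, and a compact set $K\subset G$. Let $W$ be a real Brownian motion with augmented natural filtration $\{\mathcal F_t\}$. The subscript $\mathbb F$ marks spaces of progressively measurable processes. The state equation is
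\begin{equation}\label{eq:state}
\begin{cases}
du=(\Delta u+au+\chi_{D_0})\,dt+(bu+\chi_{D_1})\,dW(t)&\text{in }(0,T)\times G,\\
u=0&\text{on }(0,T)\times\partial G,\\
u(0)=u_0&\text{in }G.
\end{cases}
\end{equation}
Throughout, $a\in L^\infty_{\mathbb F}(0,T;L^\infty(G))$, $b\in L^\infty_{\mathbb F}(0,T;W^{1,\infty}(G))$ and $u_0\in H^1_0(G)$. The sets $D_0,D_1$ are deterministic and measurable, and they may overlap. Observations belong to
\[
Y=L^2_{\mathbb F}(0,T;L^2(\Gamma)).
\]

\begin{problem}
Recover $D_0,D_1\subset K$ from the flux $\partial_\nu u\in Y$.
\end{problem}

For the deterministic heat equation, the recovery of a source support was studied by Hettlich and Rundell \cite{HR}. A source with separated variables is usually treated by Duhamel's formula followed by a deconvolution in time; see \cite{KLY} and \cite[Lemma 4.1]{LLZ}. For stochastic equations, Carleman estimates give source uniqueness in \cite{Lu} and, using terminal data as well, in \cite{Yuan}. Uniqueness results for separated random sources appear in \cite{NHZ,WYZ}.

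The closest work is \cite{LLQW} itself. There the drift source is found from the mean. For the diffusion source, the state is tested against boundary-controlled backward heat equations, and It\^o's isometry is applied to a stochastic Green identity. This requires an approximate controllability theorem and a countable family of controls whose states span a dense subspace at every time \cite[Lemma 3.4]{LLQW}. These in turn rest on parabolic unique continuation and on regularity theory for nonhomogeneous boundary data. The later paper \cite{LW} on point sources also uses a Green identity and the isometry. We know of no other proof of the two theorems considered here.

For reconstruction from data $g\in Y$, the functional proposed in \cite{LLQW} is
\begin{equation}\label{eq:J}
\mathcal J(D_0,D_1)=\tfrac12\|\partial_\nu u-g\|_Y^2+\beta_0\mathcal P_G(D_0)+\beta_1\mathcal P_G(D_1),
\end{equation}
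where $\beta_0,\beta_1>0$ and $\mathcal P_G$ is the perimeter relative to $G$.

We make two simplifications.
\begin{enumerate}
\item[(i)] For potentials $a=a_0(t,\omega)+c(x)$, we prove the uniqueness theorem \cite[Theorem 3.1]{LLQW} from a single identity, \eqref{eq:average}. It describes the average of the state against an $\mathcal F_s$-measurable weight. The choice $s=0$ identifies the drift source. Letting $s$ vary then shows that the two states coincide, which identifies the diffusion source. No backward equation, control or stochastic Green identity appears, and unique continuation is needed only for eigenfunctions.
\item[(ii)] For general $a$ and $C^2$ interfaces, we prove the shape derivative formula \cite[(6.6)]{LLQW}. One Riesz representation gives both the interior regularity of the adjoint pair and the duality identity for rough sources. It replaces the separate constructions of weak derivatives and the source approximations in \cite[Sections 2 and 6]{LLQW}.
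\end{enumerate}
Several ingredients are not new. The exponential weight and the Volterra argument in Section \ref{sec:unique}, the localization behind Lemma \ref{lem:flux}, and the duality approach to the adjoint come from \cite{LLQW}. Lemma \ref{lem:heat} is the classical eigenfunction argument of Fattorini \cite{Fat}. Passing to the mean is a known way to transfer observability of an initial state to a stochastic equation \cite[Theorem 3.4]{LZ}. The point in (i) is that the same passage, started at every time $s$, also recovers an unknown noise term. We use no result of \cite{LLQW}, and we do not revisit its existence theorem or its numerical method.

Section \ref{sec:forward} defines and estimates the flux. Section \ref{sec:unique} proves uniqueness, and Section \ref{sec:shape}, which is independent of it, computes the shape derivative.

\section{Forward equations and their boundary flux}\label{sec:forward}

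Let $(e_k)$ be an orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\lambda_k>0$. For $-2\le j\le2$, let $H_j$ be the Hilbert space with norm $\|h\|_j^2=\sum_k\lambda_k^j\langle h,e_k\rangle^2$. Up to equivalent norms,
\[
H_{-1}=H^{-1}(G),\quad H_0=L^2(G),\quad H_1=H_0^1(G),\quad H_2=H^2(G)\cap H^1_0(G).
\]
Put $\HH_j=L^2_{\mathbb F}(0,T;H_j)$. The dual of $\HH_j$ is $\HH_{-j}$ under $\pair{f}{h}=\E\int_0^T\langle f,h\rangle\,dt$. Multiplication by a function in $W^{1,\infty}(G)$ is bounded on $H_1$, on $H_0$ and, by duality, on $H_{-1}$.

Consider, with zero Dirichlet data,
\begin{equation}\label{eq:linear}
dy=(\Delta y+ay+\Phi)\,dt+(by+\Psi)\,dW(t),\qquad y(0)=y_0.
\end{equation}

\begin{theorem}[Variational well-posedness \cite{KR,Par}]\label{thm:wp}
Let $j\in\{0,1,2\}$, $y_0\in H_{j-1}$, $\Phi\in\HH_{j-2}$ and $\Psi\in\HH_{j-1}$. Then \eqref{eq:linear} has a unique solution $y\in\HH_j\cap L^2_{\mathbb F}(\Omega;C([0,T];H_{j-1}))$, and
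\begin{equation}\label{eq:energy}
\|y\|_{\HH_j}\le C\big(\|y_0\|_{j-1}+\|\Phi\|_{\HH_{j-2}}+\|\Psi\|_{\HH_{j-1}}\big).
\end{equation}
\end{theorem}

This is the standard theorem for coercive linear equations, applied in the triple $H_j\subset H_{j-1}\subset H_{j-2}$. To check its hypotheses, note that $\Delta+a:H_j\to H_{j-2}$ and $b:H_{j-1}\to H_{j-1}$ are uniformly bounded. Moreover, for each of the three values of $j$,
\[
|(ay,y)_{j-1}|\le C\|y\|_0\|y\|_{2j-2}\le C\|y\|_{j-1}\|y\|_j .
\]
This gives the coercivity condition
\[
-2\|y\|_j^2+2(ay,y)_{j-1}+\|by\|_{j-1}^2\le-\|y\|_j^2+C\|y\|_{j-1}^2 .
\]
Solutions obtained for different $j$ agree, by uniqueness for $j=0$.

\begin{lemma}\label{lem:flux}
Let $\zeta\in C^\infty(\overline G)$ equal $1$ near $\partial G$. Suppose $y_0\in H_1$, $\Phi,\Psi\in\HH_0$ and $\zeta\Phi=\zeta\Psi=0$. Then the solution of \eqref{eq:linear} satisfies $\zeta^2y\in\HH_2$, and
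\begin{equation}\label{eq:flux}
\|\zeta^2y\|_{\HH_2}\le C_\zeta\big(\|y_0\|_1+\|\Phi\|_{\HH_{-1}}+\|\Psi\|_{\HH_{-1}}\big).
\end{equation}
\end{lemma}

\begin{proof}
By Theorem \ref{thm:wp}, $y\in\HH_1$. For $k=1,2$, the process $\zeta^ky$ solves \eqref{eq:linear} with initial value $\zeta^ky_0$, no diffusion source, and drift source $\Phi_k=\zeta^k\Delta y-\Delta(\zeta^ky)$. Explicitly,
\[
\Phi_1=-2\operatorname{div}(y\nabla\zeta)+y\Delta\zeta,\qquad
\Phi_2=-4\nabla\zeta\cdot\nabla(\zeta y)+2(|\nabla\zeta|^2-\zeta\Delta\zeta)y.
\]
Hence $\|\Phi_1\|_{-1}\le C\|y\|_0$ and $\|\Phi_2\|_0\le C(\|\zeta y\|_1+\|y\|_0)$. Apply Theorem \ref{thm:wp} to $y$ with $j=0$, then to $\zeta y$ with $j=1$, and finally to $\zeta^2y$ with $j=2$.
\end{proof}

The operator $N:H_2\to L^2(\Gamma)$, $Nh=\partial_\nu h|_\Gamma$, is bounded, and $Nh$ depends only on $h$ near $\partial G$. Whenever $\zeta^2y\in\HH_2$ for some $\zeta$ as above, the flux of $y$ is
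\[
\partial_\nu y=N(\zeta^2y)\in Y.
\]
It does not depend on $\zeta$, and it is the flux used in \cite{LLQW}. By Lemma \ref{lem:flux}, it is defined for \eqref{eq:state} whenever $D_0$ and $D_1$ are relatively compact in $G$.

\section{Uniqueness of the two supports}\label{sec:unique}

\begin{assumption}\label{ass}
The potential has the form $a=a_0(t,\omega)+c(x)$, where $a_0\in L^\infty_{\mathbb F}(0,T)$ and $c\in L^\infty(G)$.
\end{assumption}

\begin{theorem}\label{thm:unique}
Let Assumption \ref{ass} hold. For $k=1,2$, let $u^k$ solve \eqref{eq:state} with measurable sets $D_0^k,D_1^k\subset K$ and the same $a,b,u_0$. If $\partial_\nu u^1=\partial_\nu u^2$ in $Y$, then $\chi_{D_0^1}=\chi_{D_0^2}$ and $\chi_{D_1^1}=\chi_{D_1^2}$ a.e.\ in $G$.
\end{theorem}

We use the classical unique continuation theorem for elliptic equations \cite{Aro}, \cite[Section 17.2]{Hor}: \emph{if $U\subset\mathbb R^n$ is open and connected, $\gamma\in L^\infty(U)$, and a weak solution $\phi\in H^1(U)$ of $\Delta\phi+\gamma\phi=0$ vanishes on a nonempty open subset, then $\phi=0$.}

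The operator $A=\Delta+c$ with domain $H_2$ is self-adjoint, is bounded above and has compact resolvent. Write $S(t)=e^{tA}$.

\begin{lemma}\label{lem:heat}
If $h\in L^2(G)$, $\delta>0$ and $NS(t)h=0$ for a.e.\ $t\in(0,\delta)$, then $h=0$.
\end{lemma}

\begin{proof}
The map $t\mapsto S(t)h$ is analytic from $(0,\infty)$ to $H_2$, so $NS(t)h=0$ for all $t>0$. Suppose $h\ne0$. Let $\alpha$ be the largest eigenvalue of $A$ for which the projection $\phi$ of $h$ onto the eigenspace is nonzero. Then $e^{-\alpha t}S(t)h\to\phi$ in $H_2$ as $t\to\infty$, so $N\phi=0$.

Take an open ball $B$ centered on $\Gamma$ with $B\cap\partial G\subset\Gamma$, and extend $\phi$ and $c$ by zero. Both Cauchy data of $\phi$ vanish on $\Gamma$. Green's formula therefore shows that $\Delta\phi+(c-\alpha)\phi=0$ weakly in $G\cup B$. Since $\phi$ vanishes on the nonempty open set $B\setminus\overline G$, it vanishes identically, a contradiction.
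\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Let $w=u^1-u^2$ and $f_i=\chi_{D_i^1}-\chi_{D_i^2}$. Put $\mu(t)=\exp(-\int_0^ta_0(\tau)\,d\tau)$ and $z=\mu w$. The process $\mu$ is bounded and positive, and
\[
dz=(Az+\mu f_0)\,dt+F\,dW(t),\qquad z(0)=0,\qquad F=\mu(bw+f_1)\in\HH_0 .
\]
Testing against the eigenfunctions of $A$ gives the usual mild form: for $0\le s\le t\le T$,
\[
z(t)=S(t-s)z(s)+\int_s^t\mu(\tau)S(t-\tau)f_0\,d\tau+\int_s^tS(t-\tau)F(\tau)\,dW(\tau).
\]
Fix $s\in[0,T)$ and a bounded $\mathcal F_s$-measurable real random variable $\xi$, and set $m(t)=\E[\xi z(t)]$. The It\^o integral has conditional mean zero given $\mathcal F_s$. Therefore
\begin{equation}\label{eq:average}
m(t)=S(t-s)m(s)+\int_s^t\E[\xi\mu(\tau)]\,S(t-\tau)f_0\,d\tau,\qquad s\le t\le T.
\end{equation}
Choose $\zeta$ as in Lemma \ref{lem:flux}, vanishing on $K$. Then $\zeta^2w\in\HH_2$, and the bounded operator $N$ commutes with expectation. The hypothesis gives
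\begin{equation}\label{eq:zeroflux}
N(\zeta^2m(t))=\E\big[\xi\mu(t)\,\partial_\nu w(t)\big]=0\qquad\text{for a.e. }t\in(s,T).
\end{equation}
When $m(t)\in H_2$, the left side is simply $Nm(t)$.

\smallskip\noindent\textbf{Step 1. The drift source.}
Take $s=0$ and $\xi=1$. The function $\theta(t)=\E\mu(t)$ is Lipschitz, with $\theta(0)=1$. Let $v(t)=\int_0^tS(\tau)f_0\,d\tau$. Since $Av(t)=S(t)f_0-f_0$, we have $v\in C([0,T];H_2)$. An integration by parts in \eqref{eq:average} yields
\[
m(t)=\int_0^t\theta(t-\tau)v'(\tau)\,d\tau=v(t)+\int_0^t\theta'(t-\tau)v(\tau)\,d\tau .
\]
Thus $m(t)\in H_2$, and \eqref{eq:zeroflux} implies
\[
\|Nv(t)\|_{L^2(\Gamma)}\le\|\theta'\|_\infty\int_0^t\|Nv(\tau)\|_{L^2(\Gamma)}\,d\tau .
\]
By Gronwall's inequality, $Nv=0$. For $t>0$, $v$ is differentiable in $H_2$, so $NS(t)f_0=0$ on $(0,T)$. Lemma \ref{lem:heat} gives $f_0=0$.

\smallskip\noindent\textbf{Step 2. The diffusion source.}
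Now let $s$ and $\xi$ be arbitrary. Since $f_0=0$, identity \eqref{eq:average} reads $m(t)=S(t-s)m(s)$. By \eqref{eq:zeroflux} and Lemma \ref{lem:heat},
\[
\E[\xi z(s)]=m(s)=0 .
\]
As $z(s)$ is $\mathcal F_s$-measurable and $\xi$ is arbitrary, $z(s)=0$ almost surely. This holds for every $s<T$, so $w=0$. The equation for $w$ then reduces to $\int_0^tf_1\,dW=0$ for all $t$, whence $f_1=0$.
\end{proof}

\begin{remark}
The proof uses only that $f_0\in L^2(G)$ is deterministic, that $f_1\in\HH_0$, and that $\zeta^2w\in\HH_2$ for some $\zeta$. With $\zeta=1$, it covers every $f_0\in L^2(G)$ and $f_1\in\HH_1$, which is the version for function-valued sources in \cite[Remark 3.1]{LLQW}. By Lemma \ref{lem:flux}, it also covers $f_1\in\HH_0$ when $f_0$ and $f_1$ vanish outside $K$.
\end{remark}

\section{The shape derivative}\label{sec:shape}

Assumption \ref{ass} is not needed in this section. For $i=0,1$, let $D_i\subset\subset G$ be open with $C^2$ boundary, outer normal $\nu_i$ and mean curvature $\rho_i=\operatorname{div}_{\partial D_i}\nu_i$. Given $V_i\in C_c^1(G;\mathbb R^n)$, put $D_i^\varepsilon=(\mathrm{Id}+\varepsilon V_i)(D_i)$. Let $u$ solve \eqref{eq:state}, and set $r=\partial_\nu u-g\in Y$.

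Write $L(\Phi,\Psi)\in Y$ for the flux of the solution of \eqref{eq:linear} with $y_0=0$. It is linear in $(\Phi,\Psi)$, and it is defined in two cases:
\begin{itemize}
\item for $(\Phi,\Psi)\in\HH_0\times\HH_1$, by Theorem \ref{thm:wp} with $j=2$;
\item for $\Phi,\Psi\in\HH_0$ vanishing outside a fixed compact subset of $G$, by Lemma \ref{lem:flux}.
\end{itemize}
The adjoint equation is
\begin{equation}\label{eq:adjoint}
\begin{cases}
dp=-(\Delta p+ap+bq)\,dt+q\,dW(t)&\text{in }(0,T)\times G,\\
p=r\chi_\Gamma&\text{on }(0,T)\times\partial G,\\
p(T)=0&\text{in }G,
\end{cases}
\end{equation}
understood as in \cite{LLQW}.

\begin{definition}
The transposition solution of \eqref{eq:adjoint} is the pair $(p,q)\in\HH_0\times\HH_{-1}$ such that
\begin{equation}\label{eq:transposition}
\pair{p}{\Phi}+\pair{q}{\Psi}=-(r,L(\Phi,\Psi))_Y\qquad\text{for all }(\Phi,\Psi)\in\HH_0\times\HH_1 .
\end{equation}
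\end{definition}

By \eqref{eq:energy} with $j=2$, the right side is a bounded functional on $\HH_0\times\HH_1$. Hence $(p,q)$ exists and is unique.

\begin{theorem}\label{thm:shape}
The processes $p$ and $q$ belong to $L^2_{\mathbb F}(0,T;H^1(M))$ for every open $M\subset\subset G$, so they have traces on $\partial D_0$ and $\partial D_1$. Moreover,
\begin{align}\label{eq:shape}
\lim_{\varepsilon\to0+}\frac{\mathcal J(D_0^\varepsilon,D_1^\varepsilon)-\mathcal J(D_0,D_1)}{\varepsilon}
&=\int_{\partial D_0}\Big(\beta_0\rho_0-\E\int_0^Tp\,dt\Big)V_0\cdot\nu_0\,d\sigma\notag\\
&\quad+\int_{\partial D_1}\Big(\beta_1\rho_1-\E\int_0^Tq\,dt\Big)V_1\cdot\nu_1\,d\sigma .
\end{align}
\end{theorem}

\subsection{The adjoint pair in the interior}

\begin{lemma}\label{lem:interior}
Let $\eta\in C_c^\infty(G)$. Then $\eta p,\eta q\in\HH_1$, and
\begin{equation}\label{eq:interior}
-(r,L(\eta\Phi,\eta\Psi))_Y=\pair{\eta p}{\Phi}+\pair{\eta q}{\Psi}\qquad\text{for all }\Phi,\Psi\in\HH_0 .
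\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:flux} with a cutoff $\zeta$ such that $\zeta\eta=0$. It gives
\begin{equation}\label{eq:Lbound}
\|L(\eta\Phi,\eta\Psi)\|_Y\le C_\eta\big(\|\Phi\|_{\HH_{-1}}+\|\Psi\|_{\HH_{-1}}\big).
\end{equation}
Since $\HH_0$ is dense in $\HH_{-1}$, the left side of \eqref{eq:interior} extends to a bounded functional on $\HH_{-1}\times\HH_{-1}$. It therefore equals $\pair{\hat p}{\Phi}+\pair{\hat q}{\Psi}$ for some $\hat p,\hat q\in\HH_1$. When $\Psi\in\HH_1$, it also equals $\pair{p}{\eta\Phi}+\pair{q}{\eta\Psi}$, by \eqref{eq:transposition}. Hence $\hat p=\eta p$ and $\hat q=\eta q$.
\end{proof}

\subsection{Variation of the supports}

The next lemma is standard in shape calculus \cite[Chapter 2]{SZ}; we include its proof. Put $\delta_i^\varepsilon=\chi_{D_i^\varepsilon}-\chi_{D_i}$.

\begin{lemma}\label{lem:geometry}
For $i=0,1$, we have $\|\delta_i^\varepsilon\|_{-1}=O(\varepsilon)$ as $\varepsilon\to0+$, and
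\[
\lim_{\varepsilon\to0+}\frac1\varepsilon\int_G\delta_i^\varepsilon\varphi\,dx=\int_{\partial D_i}\varphi\,V_i\cdot\nu_i\,d\sigma\qquad\text{for all }\varphi\in H_1 .
\]
\end{lemma}

\begin{proof}
For small $\varepsilon$, the map $X_\varepsilon=\mathrm{Id}+\varepsilon V_i$ is a $C^1$ diffeomorphism of $\mathbb R^n$. Its Jacobian $\kappa_\varepsilon$ is at least $1/2$, and $\partial_\varepsilon\kappa_\varepsilon$ is uniformly bounded. For $\varphi\in C_c^\infty(G)$, let
\[
I(\varepsilon)=\int_{D_i^\varepsilon}\varphi\,dx=\int_{D_i}(\varphi\circ X_\varepsilon)\,\kappa_\varepsilon\,dx .
\]
Then
\[
I'(\varepsilon)=\int_{D_i}\big[\kappa_\varepsilon\,(\nabla\varphi\circ X_\varepsilon)\cdot V_i+(\varphi\circ X_\varepsilon)\,\partial_\varepsilon\kappa_\varepsilon\big]\,dx .
\]
Changing variables back gives $|I'(\varepsilon)|\le C\int_G(|\nabla\varphi|+|\varphi|)\,dx\le C\|\varphi\|_1$, which proves the bound. Also,
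\[
I'(0)=\int_{D_i}\operatorname{div}(\varphi V_i)\,dx=\int_{\partial D_i}\varphi\,V_i\cdot\nu_i\,d\sigma .
\]
This is the stated limit for smooth $\varphi$. The bound and the trace theorem extend it to $H_1$ by density.
\end{proof}

\subsection{Proof of the formula}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
The regularity assertion is contained in Lemma \ref{lem:interior}. Choose $\eta\in C_c^\infty(G)$ equal to $1$ near $\overline{D_0}\cup\overline{D_1}$, and define the deterministic functions
\[
P=\E\int_0^T\eta p\,dt\in H_1,\qquad Q=\E\int_0^T\eta q\,dt\in H_1 .
\]
For small $\varepsilon$ we have $\eta\delta_i^\varepsilon=\delta_i^\varepsilon$. By linearity, moving the supports adds $\ell_\varepsilon=L(\delta_0^\varepsilon,\delta_1^\varepsilon)$ to the flux. By \eqref{eq:Lbound} and Lemma \ref{lem:geometry}, $\|\ell_\varepsilon\|_Y=O(\varepsilon)$. Using \eqref{eq:interior}, the change in the misfit is therefore
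\[
\tfrac12\|r+\ell_\varepsilon\|_Y^2-\tfrac12\|r\|_Y^2
=(r,\ell_\varepsilon)_Y+\tfrac12\|\ell_\varepsilon\|_Y^2
=-\int_G\delta_0^\varepsilon P\,dx-\int_G\delta_1^\varepsilon Q\,dx+O(\varepsilon^2).
\]
Divide by $\varepsilon$ and apply Lemma \ref{lem:geometry} to $P$ and $Q$. The trace operators are bounded, so they commute with $\E\int_0^T$, and we obtain the terms of \eqref{eq:shape} that contain $p$ and $q$. The remaining terms come from the classical first variation of the perimeter of a $C^2$ set \cite[Chapter 9, Theorem 4.3]{DZ}:
\[
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\mathcal P_G(D_i^\varepsilon)=\int_{\partial D_i}\rho_i\,V_i\cdot\nu_i\,d\sigma .\qedhere
\]
\end{proof}

\end{document}
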